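# Minimalist Softmax Attention Learns AND/OR at the Exact Sample Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, including the leading constant, how many examples a single softmax head needs to recover the $k=\Theta(d)$ relevant bits of a hidden AND or OR on $d$ inputs. Hu, Zhang, Su, Song and Liu (2025) proved that $d^{\epsilon}$ examples suffice when a teacher reveals the ANDs of pairs of relevant bits, and that $(16/15)^{k/2}$ do not suffice without a teacher. We show that the true thresholds are $2\ln d/\ln(4/3)$ and $2^k\log_2 d$. Above either threshold, one gradient step on a suitable loss succeeds. Below it, every algorithm fails with probability tending to one. We also find the threshold for hints of every intermediate size, and for bounded-size hints at every noise rate below $1/2$. Gradient descent on the same head attains all of them.

## 1 Introduction

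We compute the exact value of intermediate supervision for learning a hidden $k$-bit AND/OR with one softmax head. A teacher splits the relevant bits into $t$ blocks of size $r=k/t$ and reveals the AND of each block on each example. We call these values *hints*.

Hu et al. [HZS+25] introduced this problem and studied its two extremes. For $r=2$ (teacher forcing), their main theorem recovers the support in one gradient step from $\Omega(d^\epsilon)$ examples. For $r=k$ (end-to-end training), their lower-bound proof rules out $O((16/15)^{k/2})$ examples. Neither bound comes with a matching one, and the range $2<r<k$ is not treated. This raises a question:

> How many examples are needed for each hint size, and does gradient descent on one attention head need more than the best possible algorithm?

We answer both parts.

**Theorem 1.1 (Upper Bound, Informal Version of Theorem 4.1).** *For each threshold $n^*$ in the table below, gradient descent from zero initialization recovers the support from $(1+\epsilon)n^*$ examples. One step suffices for fixed $r$ and for $r=k$. Two steps identify the support in every row of the table.*

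**Theorem 1.2 (Lower Bound, Informal Version of Theorem 4.4).** *With $(1-\epsilon)n^*$ examples, every algorithm recovers the support with probability $o(1)$.*

| Supervision | [HZS+25] | Threshold $n^*$ |
|---|---|---|
| Pairs | $d^\epsilon$ suffice | $2\ln d/\ln(4/3)\approx 6.95\ln d$ |
| Pairs, noise rate $p$ | $d^\epsilon$ suffice, stated for $p\le 1/3$ | $2\ln d\big/\ln\frac{4}{3+2\sqrt{p(1-p)}}$, all $p<1/2$ |
| Fixed $r\ge3$, noise rate $p$ | not treated | $c(r,p)\ln d$, see (2) |
| $r\to\infty$ | only $r=k$ | $\gamma\,2^r\log_2 d$, see (3) |
| End-to-end | $(16/15)^{k/2}$ do not suffice | $2^k\log_2 d$ |

**Contributions.** We keep the architecture, initialization and error measure of [HZS+25], and choose the surrogate loss.

- **Upper bound.** The head attains every threshold in the table. Without noise, one step on a plain linear loss is already within a factor $2.16$ of optimal for all $r$ (Theorem 4.2).
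- **Lower bound.** The matching converse applies to all estimators and shows that their success probability vanishes.
- **Role of the loss.** The original squared-loss step works with $\omega(\ln^3 d)$ examples after retuning its step size, but fails with $O(\ln^2 d)$. Reaching the threshold in one plain gradient step therefore requires a different loss (Proposition 4.3).

## 2 Related Work

One-step learning under teacher forcing was established for parity by Kim and Suzuki [KS25]. It was carried over to AND/OR by [HZS+25], the work closest to ours. Lyu et al. [LJCZ26] treat AND, OR and parity under reinforcement learning and supervised fine-tuning. Their one-update theorem uses the sign of the exact expected gradient, so it gives no sample threshold. Joshi et al. [JMS+26] observe that $O(\log d)$ reasoning traces identify a parity. General PAC bounds for chain-of-thought supervision appear in [AML25, HMM26].

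**Boolean Networks and Group Testing.** Akutsu, Miyano and Kuhara [AMK99] showed that $\Theta(\log d)$ random examples identify a Boolean network of bounded in-degree. Thus the logarithmic order for fixed $r$ is classical for unrestricted algorithms. Our contributions there are the constant and its attainment by the head.

A single hint is a group-testing instance, and sharp thresholds are known for sparse group testing [SC17, CS24]. Our setting differs in two ways. Up to $\Theta(d)$ instances must all be solved, so rare bad blocks set the threshold. Also, the inputs stay unbiased as $r$ grows.

**Techniques We Build On.**

- The exponent in (1) is Gallager's [Gal68], in the form used for group testing in [AS12]. Tightness of such exponents for one instance goes back to [Gal73, Dya79].
- Our converse uses a second-moment argument modeled on small-subgraph thresholds [Bol81].
- For growing $r$, the first gradient step performs Valiant's elimination [Val84], and the second mirrors the "definite defectives" rule [ABJ14]. The margin loss penalizes the constraints of the linear relaxation in [MM12].
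- The convergence proof uses a gradient-domination inequality in the style of [MXSS20].
- Our augmented loss equals a hard-attention marginal likelihood, an objective familiar from [XBK+15].

## 3 Preliminaries and Problem Setup

**Notation.** For $x\in\{0,1\}^d$ and $A\subseteq[d]$, let $x_A=\prod_{j\in A}x_j$, and let $v_A$ be the indicator vector of $A$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$. Relative entropy in nats is $D(\cdot\|\cdot)$. We put $J(z)=z-1-\ln z$.

**Softmax Attention Layer.** For $W\in\mathbb R^{d\times t}$, the head of [HZS+25] is
$$\sigma_{jm}=\mathsf{softmax}(W)_{jm}=\frac{e^{w_{jm}}}{\sum_{j'}e^{w_{j'm}}},\qquad \mathrm{Att}_W(x)_m=\sum_j\sigma_{jm}x_j .$$

**Problem Setup.** Fix a constant $\kappa\in(0,1/2]$.

**Definition 3.1 (Learning from $r$-bit Hints).** Let $r\ge2$ and $k=rt\in[\kappa d,(1-\kappa)d]$. The unknown support $b$ is the union of disjoint blocks $B_1,\dots,B_t\subseteq[d]$ of size $r$. The learner sees independent uniform inputs $x^1,\dots,x^n\in\{0,1\}^d$ and hints $E_{im}$. Each hint equals $x^i_{B_m}$, flipped independently with a known constant probability $p\in[0,1/2)$. The goal is to recover $b$. The error of the head is
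$$\mathrm{err}(W)=\|r\cdot\mathsf{softmax}(W)\mathbf 1_t-v_b\|_\infty .$$

**Remark 3.2.** When $\mathrm{err}(W)<1/2$, rounding gives $b$ and hence the target function on every input. The final label is the product of the hints, so it adds no information. OR reduces to AND by complementing inputs and hints.

Throughout, we write
$$q=2^{-r},\qquad \lambda=nq,\qquad \ell=\log_2 d,\qquad h=1-2\sqrt{p(1-p)}.$$
Let $K(y|z)=1-p$ if $y=z$, and $K(y|z)=p$ otherwise. The likelihood of a candidate $A$ for block $m$ is
$$\Lambda_m(A)=\prod_{i}K(E_{im}|x^i_A).$$

**Definition 3.3 (The Threshold).** We distinguish two regimes.

*Short hints: $r$ is fixed and $0\le p<1/2$.* For $1\le s\le r$, $\rho\in[0,1]$ and $\theta=1/(1+\rho)$, set
$$H_\rho(\pi)=\sum_{y\in\{0,1\}}\big(\pi K(y|1)^\theta+(1-\pi)K(y|0)^\theta\big)^{1+\rho},$$
$$\Phi_s(\rho)=-\ln\big(1-2^{s-r}+2^{s-r}H_\rho(2^{-s})\big).\tag{1}$$
Then
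$$n^*=c(r,p)\ln d,\qquad c(r,p)=\max_{1\le s\le r}\ \min_{0<\rho\le1}\frac{1+s\rho}{\Phi_s(\rho)}.\tag{2}$$

*Long hints: $r\to\infty$ and $p=0$.* Then
$$n^*=\gamma\,2^r\log_2d,\qquad\text{where }\gamma\ge1\text{ solves }J(\gamma)=\frac{\ln t}{\log_2 d}.\tag{3}$$

Lemma B.3 evaluates $c(2,p)$. In (3), we have $\gamma<2.68$ always and $\gamma=1$ when $t=1$. Every sequence $r(d)$ has a subsequence that is constant or diverges, so the two regimes cover the entire noiseless problem.

## 4 Main Theory

We first show that the head succeeds just above $n^*$, and then that no method succeeds just below it.

### 4.1 Upper Bound: One Head Attains the Threshold

**Teacher Forcing.** All our losses depend on $W$ only through outputs of the head.

For short hints we augment the data. For $I\subseteq[n]$, let $x^I$ be the coordinatewise AND of the inputs $x^i$ with $i\in I$, where $x^\emptyset=\mathbf 1_d$. Define
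$$L_{\rm aug}(W)=-\sum_m\ln\sum_{I\subseteq[n]}\beta_{I,m}\,\mathrm{Att}_W(x^I)_m^{\,r},$$
$$\beta_{I,m}=\prod_{i\in I}(2E_{im}-1)(1-2p)\prod_{i\notin I}K(E_{im}|0).$$
Identity (6) below shows that the inner sum is positive and that the gradient costs $O(ntd^r)$ operations.

For long hints we use per-example losses, whose gradients cost $O(ntd)$ operations. With $u_{im}=1-\mathrm{Att}_W(x^i)_m$ and $\psi(z)=J(\min\{z,1\})$, define
$$L_+(W)=\sum_{i,m}E_{im}u_{im},\qquad L_{\rm mar}(W)=L_+(W)+\sum_{i,m}(1-E_{im})\,\psi(ru_{im}).$$
The margin loss $L_{\rm mar}$ asks for output $1$ on positive hints and at most $1-1/r$ on negative hints.

**Theorem 4.1 (Upper Bound: Learning at the Threshold).** *Fix $\epsilon\in(0,1/3]$. Let $n=\lceil(1+\epsilon)n^*\rceil$ and $W^{(0)}=0$. For every choice of blocks, the following hold w.h.p.*

*(a) For short hints, the update $W^{(1)}=-2\ln d\cdot\nabla L_{\rm aug}(0)$ satisfies*
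$$\mathrm{err}(W^{(1)})=O(d^{-\epsilon}\ln d).$$

*(b) For long hints, let $\alpha\in(0,1)$ and $T=\lceil768nd^6/\alpha^2\rceil$. Run gradient descent on $L_{\rm mar}$, with step size $dT$ in the first step and $1/(3n)$ afterwards. Then:*

1. *For each $m$, the $r$ largest entries in column $m$ of $W^{(2)}$ are exactly those indexed by $B_m$.*
2. *$\mathrm{err}(W^{(T+1)})\le\alpha$.*
3. *If $t\le d^{0.44}$, which includes end-to-end training, then already $\mathrm{err}(W^{(1)})\le\alpha$.*

*Proof Sketch.*

**Step 1: Reading the First Gradient.** Up to a constant in each column, $-\nabla L_{\rm aug}(0)$ lists the posterior expected multiplicities of the coordinates in a block. The gradient of $L_+$ counts the positive examples on which a coordinate is zero.

**Step 2: Controlling the Worst Block.** For short hints, a fractional moment bound concentrates the posterior on all blocks simultaneously. For long hints, the first step leaves at most one false coordinate per block.

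**Step 3: Removing the Last Coordinate.** Each true coordinate is the only surviving zero of some negative example. A false survivor never is, so the second step ranks it below the block. Further steps balance the softmax.

Appendices C and D give the complete proof. ∎

The next result is non-asymptotic and allows an inexact gradient.

**Theorem 4.2 (One Linear Step).** *Let $p=0$ and $G>0$. Let $\widetilde\nabla$ have entrywise error at most $\zeta\le1/(2dG)$. With probability at least $1-td(1-2^{-r-1})^n$, the update $W^{(1)}=-dG\,\widetilde\nabla L_+(0)$ satisfies*
$$\mathrm{err}(W^{(1)})\le4dG\zeta+2de^{-G}.$$
*In both regimes, this probability tends to one when $n\ge2.16\,n^*$.*

**Proposition 4.3 (The Original Loss).** *Let $r=2$ and $p=0$. Consider $W^{(1)}=-\eta\nabla L_{\rm sq}(0)$, where*
$$L_{\rm sq}(W)=\frac1{2n}\sum_{i,m}(\mathrm{Att}_W(x^i)_m-E_{im})^2.$$

*(a) If $n/\ln^3d\to\infty$ and $\eta=8d\ln(dn)$, then w.h.p. $\mathrm{err}(W^{(1)})=O\big(\ln(dn)\sqrt{\ln d/n}\big)=o(1)$.*

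*(b) If $n=O(\ln^2d)$, no deterministic step sizes $\eta=\eta(d)>0$ make the error tend to zero in probability.*

**Discussion.** Theorem 4.1 of [HZS+25] takes $r=2$, $n=d^\epsilon$ and $\zeta=O(d^{-1-\epsilon/4})$. It obtains error $O(d^{-\epsilon/8})$ with failure probability $e^{-\Theta(d^{\epsilon/2})}$. With the same parameters and $G=(1+\epsilon)\ln d$, Theorem 4.2 gives error $O(d^{-\epsilon/4}\ln d)$ with failure probability $e^{-\Omega(d^\epsilon)}$. The same error bound holds w.h.p. with only $15\ln d$ examples.

### 4.2 Lower Bound: No Algorithm Needs Fewer Examples

**Theorem 4.4 (Strong Converse).** *Fix $\epsilon\in(0,1)$ and draw the blocks uniformly at random. In either regime, if $n\le(1-\epsilon)n^*$, then every estimator $\hat b$ satisfies $\Pr[\hat b=b]\to0$.*

The proof is in Appendix E.

**Discussion.** For pairs, failure occurs because some irrelevant coordinate can replace one member of some pair without changing the likelihood much. For long hints, it occurs because some hint is positive on fewer than $\log_2 d$ examples. The factor $\gamma$ pays for the least frequently positive of the $t$ hints.

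**Remark 4.5 (Coordinatewise Error).** The lower bound of [HZS+25] concerns the error on individual coordinates when $t=1$ and $p=0$. For any estimate $\hat v$ and any $j$,
$$\mathbb E|(\hat v-v_b)_j|\ge\min\{k/d,\,1-k/d\}-n2^{-k}.$$
To see this, clip $\hat v$ to $[0,1]^d$ and replace all labels by zero. The labels change with probability at most $n2^{-k}$, and the resulting estimate is independent of $b$. So this form of hardness persists for all $n=o(2^k)$.

### 4.3 Practical Implications

**Amount of Supervision.** Without noise, $t$ hints per example give sample complexity $\Theta(2^{k/t}\log d)$. Polynomially many examples suffice exactly when $t=\Omega(d/\log d)$.

**Source of the Gap.** The noiseless supervision gap is purely statistical. Once the data determine the support, the head finds it in time polynomial in the size of the data.

## 5 Conclusion

We located the sample threshold for learning AND/OR across the whole range from pairwise teacher forcing to end-to-end training. Gradient descent on one softmax head attains it. For fixed $r$, it remains open whether a per-example loss without augmentation can attain the same constant.

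---

# Appendix

**Roadmap.** Appendix A states limitations, and Appendix B collects tools. Appendix C compares true blocks with their competitors. Appendices D and E prove the upper and lower bounds. Appendix F treats long noisy hints, and Appendix G treats the squared loss.

## A Limitations

We assume uniform inputs, disjoint blocks of equal size, and known $r$ and $p$. Computing $\nabla L_{\rm aug}$ amounts to posterior inference, and we claim that it is efficient only for fixed $r$. The step count in Theorem 4.1(b) is not optimized. One case is determined only up to a constant factor: positive noise with a bounded number $t\ge2$ of hints (Appendix F).

## B Probability Tools and Simple Algebra Facts

Besides the inequalities of Chebyshev, Hoeffding, Bernstein and Pinsker, we use three standard facts.

- **(T1)** If $Y$ is binomial and $a\ge6\,\mathbb EY$, then $\Pr[Y\ge a]\le2^{-a}$ [MU05, Theorem 4.4].
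- **(T2)** Let $Q$ be a distribution on a finite set $\mathcal X$ whose masses are multiples of $1/n$. Then $n$ independent draws from $P$ have empirical distribution $Q$ with probability at least $(n+1)^{-|\mathcal X|}e^{-nD(Q\|P)}$ [CT06, Theorem 11.1.4].
- **(T3)** For a finite channel $V\mapsto Z$ with positive mutual information, the function $\rho\mapsto-\ln\sum_z(\mathbb E_V\Pr[z|V]^{1/(1+\rho)})^{1+\rho}$ vanishes at $0$, and is strictly increasing and concave for $\rho\ge0$ [Gal68, Theorem 5.6.3].

Let $U\in\{0,1\}^{r-s}$ and $V\in\{0,1\}^s$ be independent and uniform. Write $K(y|UV)$ for $K$ evaluated at the AND of all their bits, and put $F_s(U,y)=\mathbb E_VK(y|UV)^\theta$. Splitting on whether $U$ is all ones gives
$$e^{-\Phi_s(\rho)}=\mathbb E_U\sum_yF_s(U,y)^{1+\rho}.\tag{4}$$
Thus (T3) applies to $\Phi_s$ with $Z=(U,y)$, and the minimum in (2) is attained.

**Lemma B.1 (From Weights to Error).** *Let $\xi\le1/2$. Suppose that each column has a number $a_m$ with $|w_{jm}-a_m|\le\xi$ for $j\in B_m$ and $w_{jm}\le a_m-G+\xi$ for $j\notin B_m$. Then $\mathrm{err}(W)\le4\xi+2de^{-G}$.*

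*Proof.* For $j\in B_m$,
$$1-2\xi-de^{-G}\le\frac{e^{-2\xi}}{1+de^{-G}}\le r\sigma_{jm}\le e^{2\xi}\le1+4\xi.$$
For $j\notin B_m$, we have $r\sigma_{jm}\le e^{2\xi-G}\le3e^{-G}$. Sum over the $t\le d/2$ columns. ∎

**Fact B.2.** *For every $A\subseteq[d]$,*
$$\mathbb E\sqrt{\Lambda_m(A)/\Lambda_m(B_m)}=\big(1-h\Pr[x_A\ne x_{B_m}]\big)^n.$$

*Proof.* Given its input, an example contributes the factor $\sum_y\sqrt{K(y|x_A)K(y|x_{B_m})}$. This is $1$ if $x_A=x_{B_m}$ and $1-h$ otherwise. ∎

**Lemma B.3 (Evaluating the Constant).** *We have $c(r,p)\ge-2/\ln(1-qh)$, with equality when $r=2$.*

*Proof.* Since $H_\rho(1/2)=2^{-\rho}(p^\theta+(1-p)^\theta)^{1+\rho}$, we get $H_1(1/2)=1-h/2$ and $\Phi_1(1)=-\ln(1-qh)$. Let $\pi=\sqrt p/(\sqrt p+\sqrt{1-p})$, so that $(1-2\pi)^2=h/(2-h)$. Differentiation and Pinsker's inequality give
$$-\partial_\rho H_\rho(1/2)\big|_{\rho=1}=(1-h/2)\,D\big(\mathrm{Ber}(\pi)\|\mathrm{Ber}(1/2)\big)\ge h/4 .$$
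Hence $2\Phi_1'(1)\ge qh/(1-qh)\ge\Phi_1(1)$. By concavity,
$$\Phi_1(\rho)\le\Phi_1(1)-(1-\rho)\Phi_1'(1)\le\tfrac{1+\rho}2\,\Phi_1(1).$$
So the term $s=1$ in (2) equals $2/\Phi_1(1)$.

For $r=2$, we have $e^{-\Phi_2(1)}=1-3h/8\le(1-h/4)^{3/2}$. The term $s=2$ is therefore at most $3/\Phi_2(1)\le2/\Phi_1(1)$. ∎

## C Interactions

In this appendix, $n=\lceil(1+\epsilon)n^*\rceil$ with $0<\epsilon\le1/3$.

### C.1 Competing Sets for Short Hints

**Lemma C.1.** *For short hints, w.h.p. every $m$ satisfies*
$$\sum_{A\ne B_m,\ 1\le|A|\le r}\Lambda_m(A)=O(d^{-\epsilon})\,\Lambda_m(B_m).$$

*Proof.* Fix $m$ and drop it from the notation. Group the sets $A$ by $C=A\cap B$ and $s'=|A\setminus B|$. Write $|C|=r-s$, so that $s\ge1$ and $0\le s'\le s$. Let $\Sigma$ be the sum of $\Lambda(A)/\Lambda(B)$ over one group. We claim that
$$\mathbb E\,\Sigma^\mu\le d^{-1-\epsilon}\quad\text{for some }\mu\in(0,1/2].\tag{5}$$

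If $s'=0$, the group is a single proper subset of $B$. Its AND differs from $x_B$ with probability at least $q$. Fact B.2 and Lemma B.3 give $\mathbb E\,\Sigma^{1/2}\le(1-qh)^n\le d^{-2}$.

If $s'\ge1$, let $\rho$ attain the minimum in (2) for this $s$, and take $\mu=\theta\rho=1-\theta$. Subadditivity of $z\mapsto z^\theta$ gives
$$\Sigma^\mu\le\Big(\sum_A\big(\Lambda(A)/\Lambda(B)\big)^\theta\Big)^\rho.$$
Condition on the coordinates in $B$ and on hint $m$. Apply Jensen's inequality to the other coordinates, which remain independent and uniform. The group has at most $d^{s'}$ members, so
$$\mathbb E\,\Sigma^\mu\le d^{s'\rho}\Big(\mathbb E_U\sum_yF_s(U,y)\,F_{s'}(U,y)^\rho\Big)^n .$$
Here $U$ lists the $r-s$ bits in $C$, and $F_{s'}$ averages over $s'$ fresh bits.

If $U$ contains a zero, the sum over $y$ equals $1$. Otherwise, Hölder's inequality bounds it by $H_\rho(2^{-s})^{\theta}H_\rho(2^{-s'})^{1-\theta}$. The function $H_\rho$ is convex and symmetric about $1/2$, so $H_\rho(2^{-s'})\le H_\rho(2^{-s})$. Therefore
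$$\mathbb E\,\Sigma^\mu\le d^{s\rho}e^{-n\Phi_s(\rho)}\le d^{s\rho-(1+\epsilon)(1+s\rho)}\le d^{-1-\epsilon}.$$

This proves (5). Markov's inequality gives $\Pr[\Sigma>d^{-\epsilon}]\le d^{-1-\epsilon/2}$. Take a union bound over the $t$ blocks and the $O(1)$ groups. ∎

### C.2 Surviving Coordinates for Long Hints

Let $S_m$ be the set of coordinates that equal $1$ on every example with $E_{im}=1$. Since $p=0$, we have $B_m\subseteq S_m$. A *witness* for $j\in B_m$ is an example whose only zero within $S_m$ is at $j$.

**Lemma C.2.** *For long hints, the following hold w.h.p. for all $m$.*

1. *$|S_m|\le r+1$. If $t\le d^{0.44}$, then $S_m=B_m$.*
2. *Every $j\in B_m$ has a witness.*
3. *At most $\frac14r^2\ln d$ examples have exactly one zero within $B_m$.*
4. *Every input has more than $d/r$ zeros.*

*Proof.* Put $g=(1+\epsilon)\gamma<4$. Then $g\ell\le\lambda\le5\ell$ and $t=e^{\ell J(\gamma)}$.

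**Part 1.** Let $\nu_m=\sum_iE_{im}\sim\mathrm{Bin}(n,q)$. Given $\nu_m$, the coordinates outside $B_m$ lie in $S_m$ independently, each with probability $2^{-\nu_m}$. For $s\in\{1,2\}$, put $g_s=\min\{g,2^s\}$ and $z=\log_2g_s\in[0,s]$. Then
$$\Pr[|S_m|\ge r+s]\le\mathbb E\min\{1,(d2^{-\nu_m})^s\}\le\mathbb E(d2^{-\nu_m})^z\le g_s^{\ell}\,e^{-\lambda(1-1/g_s)}\le e^{-\ell J(g_s)}.$$
The union bound over $m$ is $\exp(-\ell[J(g_s)-J(\gamma)])$.

If $g_s=g$, the bracket equals $\epsilon\gamma-\ln(1+\epsilon)\ge\epsilon-\ln(1+\epsilon)>0$. This handles $s=2$ always, and $s=1$ when $g\le2$. If $g>2$ and $t\le d^{0.44}$, the bracket for $s=1$ is at least $1-1.44\ln2>0$.

**Part 2.** The probability that some $j\in B_m$ is never the only zero within $B_m$ is at most $k(1-q)^n\le de^{-\ell}=o(1)$. This covers all blocks with $S_m=B_m$. If $g\le2$, then by Part 1 w.h.p. there are no other blocks.

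Now let $g>2$. Suppose that $S_m=B_m\cup\{j_0\}$ and that $j$ has no witness. Then no example has its only zero within $B_m\cup\{j_0\}$ at $j$ or at $j_0$. These two patterns have total probability $q$. A union bound over $(m,j,j_0)$ gives $kd(1-q)^n\le d^2e^{-2\ell}=o(1)$.

**Part 3.** The count is binomial with mean $r\lambda\le5r\ell$. Since $r\to\infty$, (T1) bounds the failure probability for each block by $d^{-\omega(1)}$.

**Part 4.** An input has at most $d/r=o(d)$ zeros with probability $2^{-d+o(d)}$, while $n\le5\ell\,2^{(1-\kappa)d}$. ∎

## D Upper Bound

### D.1 Proof of Theorem 4.1(a)

For $z\in\{0,1\}$, we have $K(y|z)=K(y|0)+(2y-1)(1-2p)z$. Expanding the product over examples gives $\Lambda_m(A)=\sum_I\beta_{I,m}x^I_A$. Expanding the $r$-th power then gives
$$\sum_I\beta_{I,m}\mathrm{Att}_W(x^I)_m^{\,r}=\sum_{\mathbf a\in[d]^r}\Lambda_m(\{a_1,\dots,a_r\})\prod_{l=1}^r\sigma_{a_lm}.\tag{6}$$
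This is positive because $\Lambda_m(B_m)>0$ almost surely.

Let $\Pi_m$ be the distribution on $[d]^r$ proportional to $\Lambda_m(\{a_1,\dots,a_r\})$. Differentiating the logarithm of (6) yields
$$-\frac{\partial L_{\rm aug}}{\partial w_{jm}}(0)=\mathbb E_{\mathbf a\sim\Pi_m}\#\{l:a_l=j\}-\frac rd .$$
Let $r!\,\omega_A$ be the number of tuples whose set of entries is $A$, so that $\omega_{B_m}=1$. Define
$$\varrho=\max_m\sum_{A\ne B_m}\omega_A\frac{\Lambda_m(A)}{\Lambda_m(B_m)}.$$
Under $\Pi_m$, the tuple is an ordering of $B_m$ with probability at least $1-\varrho$. The expected count above is thus within $r\varrho$ of $\mathbb 1\{j\in B_m\}$. Lemma B.1 with $G=2\ln d$ gives
$$\mathrm{err}(W^{(1)})\le8r\varrho\ln d+2/d\qquad\text{whenever }4r\varrho\ln d\le1.\tag{7}$$
For fixed $r$, the weights $\omega_A$ are bounded. Lemma C.1 therefore gives $\varrho=O(d^{-\epsilon})$ w.h.p. ∎

### D.2 Proof of Theorem 4.2

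Since $\partial u_{im}/\partial w_{jm}=\sigma_{jm}(1-x^i_j-u_{im})$, we have
$$-dG\,\frac{\partial L_+}{\partial w_{jm}}(0)=a_m-G\cdot\#\{i:E_{im}=1,\ x^i_j=0\},\tag{8}$$
where $a_m$ does not depend on $j$. The count is zero for $j\in B_m$. For $j\notin B_m$, it is zero with probability $(1-q/2)^n$. A union bound and Lemma B.1 with $\xi=dG\zeta$ prove the first claim.

For short hints, the failure probability vanishes once $n$ exceeds $-2\ln d/\ln(1-q/2)$ by a constant factor greater than one. By Lemma B.3, the ratio of this quantity to $n^*$ is at most $\ln(1-q)/\ln(1-q/2)$. That ratio increases with $q$ and is below $2.155$ at $q=1/4$.

For long hints, $\ln(td)=\ell(J(\gamma)+\ln2)\le\gamma\ell$, while $nq/2\ge1.08\gamma\ell$. ∎

### D.3 Proof of Theorem 4.1(b)

Assume the conclusions of Lemma C.2. The columns evolve separately, so fix one and drop the index $m$. Write its loss as $f(w)=\tilde f(\sigma)$, where $u_i=\sum_{j:x^i_j=0}\sigma_j$. The function $\tilde f$ is convex and nonnegative, and it vanishes at $\sigma^*=v_B/r$. With $\Gamma=\nabla\tilde f(\sigma)$,
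$$\partial_jf=\sigma_j(\Gamma_j-\langle\Gamma,\sigma\rangle).\tag{9}$$

**The First Step.** By Part 4, $ru_i>1$ at $w=0$, so only $L_+$ contributes to the gradient. By (8), the entries of $w^{(1)}$ on $S$ are equal, and all other entries are smaller by at least $T$. If $t\le d^{0.44}$, then $S=B$ in every column, and Lemma B.1 gives $\mathrm{err}(W^{(1)})\le2de^{-T}\le\alpha$. This proves item 3.

**Smoothness.** Up to a constant, $z_i(w)=-\ln(ru_i)$ is a difference of two log-sum-exp functions. Hence
$$\|\nabla z_i\|_\infty\le1,\qquad\|\nabla z_i\|_2^2\le2,\qquad\|\nabla^2z_i\|_{\rm op}\le1.$$
A positive example contributes $u_i=e^{-z_i}/r\le1$ to the loss. A negative example contributes $(e^{-z_i}-1+z_i)\mathbb 1\{z_i\ge0\}$. On the range of $z_i$, each of these functions has a derivative that is bounded by $1$ and is $1$-Lipschitz. Thus $\nabla f$ is $3n$-Lipschitz and $\|\nabla f\|_\infty\le n$.

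It follows that each later step moves each entry by at most $1/3$ and satisfies
$$f(w^{(l+1)})\le f(w^{(l)})-\frac1{6n}\|\nabla f(w^{(l)})\|_2^2.\tag{10}$$
Through iterate $T+1$, all entries outside $S$ remain at least $T/3$ below all entries in $S$. Their total softmax mass is at most
$$\delta:=de^{-T/3}\le\frac{\alpha}{4nd^2}.$$

**The Second Step.** At $w^{(1)}$, every $j\in S$ has $\sigma_j\ge(1-\delta)/(r+1)\ge1/(r+2)$. A negative example with at least two zeros in $S$ therefore has $ru_i\ge1$. It contributes nothing to the loss or the gradient.

If $S=B$, item 1 is immediate. Otherwise $S=B\cup\{j_0\}$. Every example with a zero in $S$ is negative. An example with a zero at $j_0$ thus has a second zero in $B$, so $\Gamma_{j_0}=0$.

For $j\in B$, every term of $\Gamma_j$ is nonpositive. The witness of $j$ has $u_i\le1/(r+1)+\delta<1/r$, so $\Gamma_j<0$. Since $\sigma_j=\sigma_{j_0}$, equation (9) gives $w^{(2)}_j>w^{(2)}_{j_0}$. This proves item 1.

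**Convergence.** At $w^{(1)}$, a negative example with positive loss has exactly one zero in $B$. It has $z_i\le2/r$, so its loss is at most $z_i^2/2\le2/r^2$. By Part 3, for large $d$,
$$f(w^{(1)})\le\tfrac12\ln d+n\delta\le\ln d-1.$$
By (10), this bound holds at every later iterate. Since $\psi(ru)\ge-\ln(ru)-1$, every witness keeps $u_i\ge1/(rd)$. The witness of $j$ also has $u_i\le\sigma_j+\delta$. Therefore $\sigma_j\ge1/(2d^2)$ for all $j\in B$ through iterate $T+1$.

Convexity and (9) now give
$$f\le\langle\Gamma,\sigma-\sigma^*\rangle=-\frac1r\sum_{j\in B}\frac{\partial_jf}{\sigma_j}\le2d^2\|\nabla f\|_2 .$$
By (10), each step increases $1/f$ by at least $1/(24nd^4)$, unless $f$ reaches zero. Thus
$$f(w^{(T+1)})\le\frac{24nd^4}{T}\le\frac{\alpha^2}{32d^2}.$$
Apply the inequality $\psi(ru)\ge\frac12\max\{1-ru,0\}^2$ to the witnesses. For all $j\in B$, it gives
$$r\sigma_j\ge1-\frac{\alpha}{4d}-r\delta\ge1-\frac\alpha{2d}.$$
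The entries of $r\sigma-v_B$ sum to zero, and only those in $B$ can be negative. Hence $\|r\sigma-v_B\|_1\le r\alpha/d$. Summing over the $t$ columns proves item 2. ∎

## E Lower Bound

An estimator can ignore examples, so we take $n=\lfloor(1-\epsilon)n^*\rfloor$. A *swap* of the configuration $(B_1,\dots,B_t)$ replaces a nonempty part of one block by equally many coordinates outside $b$. Configurations have likelihood $\prod_m\Lambda_m(B_m)$.

**Lemma E.1 (Many Swaps Prevent Recovery).** *Let $c_0>0$ be constant and $N\to\infty$. Suppose that w.h.p. the true configuration has at least $N$ swaps whose likelihood is at least $c_0$ times its own. Then $\Pr[\hat b=b]\to0$ for every estimator.*

*Proof.* Condition on the data and on $\hat b$. Call a configuration *ambiguous* if it has $N$ such swaps.

A configuration with support $b'$ is a swap of at most one configuration with support $\hat b$. Indeed, the added coordinates must be $b'\setminus\hat b$, the removed ones must be $\hat b\setminus b'$, and the altered block is the one containing the added coordinates.

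The posterior is proportional to the likelihood. So the ambiguous configurations with support $\hat b$ have total posterior mass at most $1/(c_0N)$. Therefore $\Pr[\hat b=b]\le o(1)+1/(c_0N)$. ∎

We verify the hypothesis for fixed true blocks in each regime.

### E.1 Short Hints

Write $c=c(r,p)$. Let $s$ attain the maximum in (2), and let $\rho$ attain the corresponding minimum. Abbreviate $\Phi=\Phi_s(\rho)$ and $F=F_s$.

**A Tilted Distribution.** Add a second vector $V'\in\{0,1\}^s$, and define
$$P(U,V,y,V')=2^{-r-s}K(y|UV),$$
$$Q(U,V,y,V')=2^{-r-s}e^{\Phi}F(U,y)^{\rho-1}K(y|UV)^\theta K(y|UV')^\theta,$$
with $Q=0$ where $F=0$. The law $P$ describes one block, its hint, and $s$ irrelevant bits. By (4), $Q$ is a probability distribution. It is symmetric in $V$ and $V'$, and invariant under permuting the bits of $V'$.

Call $(U,V,y)$ component $0$, and call the bit $V'_l$ component $l$. For $\mathcal J\subseteq\{0,\dots,s\}$, let $Q_{\mathcal J}$ and $P_{\mathcal J}$ denote the marginals. We claim that
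$$c\,D(Q_{\mathcal J}\|P_{\mathcal J})\le|\mathcal J|.\tag{11}$$

Put $D_u=D(Q_{\{0,\dots,u\}}\|P_{\{0,\dots,u\}})$ and $R=\mathbb E_Q\ln\big(K(y|UV)^\theta/F(U,y)\big)$. Differentiating (4) gives $\Phi_s'(\rho)=R$. Substituting the definition of $Q$ and using $\theta-1=-\rho\theta$ gives
$$D_0=\Phi-\rho R,\qquad D_s=\Phi+(1-\rho)R.$$
We have $c\Phi=1+s\rho$. First-order optimality of $\rho$ gives $cR\ge s$, with equality if $\rho<1$. Hence $cD_0\le1$ and $cD_s=1+s$.

The increment $D_u-D_{u-1}$ equals $\ln2$ minus the conditional entropy of $V'_u$ given components $0,\dots,u-1$. By exchangeability, and because conditioning reduces entropy, these increments are nondecreasing. So $D_u$ is convex in $u$, and $cD_u\le1+u$. This proves (11) when $0\in\mathcal J$.

If $\mathcal J$ is nonempty and omits $0$, then data processing and symmetry give
$$D(Q_{\mathcal J}\|P_{\mathcal J})\le D(Q_{V'}\|P_{V'})=D(Q_V\|P_V)\le D_0\le1/c.$$
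This completes the proof of (11).

**Counting Swaps.** Round $Q$ to a distribution $\widehat Q$ whose masses are multiples of $1/n$, changing each mass by at most $1/n$ and not enlarging the support. In every block, designate $s$ coordinates to play the role of $V$. Choose $s$ disjoint groups of $\lfloor(d-k)/s\rfloor$ irrelevant coordinates.

Consider tuples $(m,j_1,\dots,j_s)$ with $j_l$ in group $l$. Each position has $\Theta(d)$ choices. Let $Y$ count the tuples for which block $m$, hint $m$ and coordinates $j_1,\dots,j_s$ have joint empirical distribution $\widehat Q$.

Let $\pi_{\mathcal J}$ be the probability that the components in $\mathcal J$ of a given tuple have empirical distribution $\widehat Q_{\mathcal J}$. Put $\pi=\pi_{\{0,\dots,s\}}$. By (T2), (11) and continuity of $D(\cdot\|P_{\mathcal J})$,
$$\pi_{\mathcal J}\ge d^{-(1-\epsilon)|\mathcal J|-o(1)}.$$
In particular, $\mathbb EY\ge d^{\epsilon(s+1)-o(1)}$.

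Take two tuples that agree exactly in the positions $\mathcal J$, and condition on their shared components. If these have the wrong empirical distribution, neither tuple is counted. Otherwise the two tuples are counted independently. By invariance under permuting examples, each is counted with conditional probability $\pi/\pi_{\mathcal J}$. Both are therefore counted with probability $\pi^2/\pi_{\mathcal J}$, and
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le1+\sum_{\mathcal J\ne\emptyset}\frac{O(d^{-|\mathcal J|})}{\pi_{\mathcal J}}\le1+d^{-\epsilon+o(1)}.$$
By Chebyshev's inequality, $Y\ge\mathbb EY/2$ w.h.p.

Each counted tuple defines a different swap, which replaces the designated coordinates of $B_m$ by $j_1,\dots,j_s$. Its log-likelihood ratio against the truth is
$$n\,\mathbb E_{\widehat Q}\big[\ln K(y|UV')-\ln K(y|UV)\big].$$
The integrand is bounded on the support of $Q$ and has mean zero under $Q$. So this quantity is $O(1)$, and Lemma E.1 applies. ∎

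### E.2 Long Hints

**A Rarely Positive Hint.** The counts $\nu_m=\sum_iE_{im}$ are independent $\mathrm{Bin}(n,q)$ variables with mean $\lambda=(1-\epsilon)\gamma\ell-o(1)$. We claim that w.h.p. some $m$ has $\nu_m\le(1-\epsilon/2)\ell$.

It suffices to prove this along subsequences on which $\ln t/\ln d$ converges. If the limit is zero, then $\gamma\to1$, and Chebyshev's inequality proves the claim for $m=1$. Otherwise put $a=\lfloor(1-\epsilon)\ell\rfloor$. Since $q\to0$, Stirling's formula gives
$$\Pr[\nu_m=a]\ge\frac{((n-a)q)^a}{a!}(1-q)^n=e^{-aJ(\gamma)-o(\ell)}=t^{-(1-\epsilon)}d^{-o(1)}.$$
Thus $t\Pr[\nu_m=a]\to\infty$, and the claim follows from independence.

**Candidates for a Swap.** Fix an integer $s\ge288/(\epsilon\ln2)$, so that $e^{72\ell/s}\le d^{\epsilon/4}$. For large $d$ we have $r\ge s$. Fix in advance a subset $C_m\subset B_m$ of size $r-s$ in each block. Call example $i$ *critical* for $m$ if $x^i_{C_m}=1$ and $E_{im}=0$. Since $\lambda\le3\ell$, (T1) shows that w.h.p. every block has at most $18\cdot2^s\ell$ critical examples.

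Condition on all relevant coordinates, assuming both of these events. Pick $m$ with $\nu_m\le(1-\epsilon/2)\ell$, and let $M$ be its number of critical examples.

The number of irrelevant coordinates that equal $1$ on all $\nu_m$ positive examples is binomial with mean at least $\kappa d^{\epsilon/2}$. So w.h.p. there are at least $N=\lceil d^{\epsilon/3}\rceil$ of them. Condition on which coordinates these are, and keep the first $N$. Their bits on the critical examples are still independent and uniform.

**Counting Swaps.** Call an $s$-subset $A$ of these coordinates *good* if $x^i_A=0$ on every critical example. For a good $A$, the block $C_m\cup A$ reproduces hint $m$ on all examples. It thus gives a swap with the same likelihood as the truth.

Let $Y$ count the good sets, and put $\pi=2^{-s}$. Then
$$\mathbb EY=\binom Ns(1-\pi)^M\ge\binom Nse^{-36\ell}=\Omega\big(d^{s\epsilon/3-s\epsilon/8}\big)\to\infty.$$
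Disjoint sets are good independently. For two sets sharing $u\ge1$ coordinates, the probability that both are good, divided by $(1-\pi)^{2M}$, is
$$\Big(1+\frac{(2^u-1)\pi^2}{(1-\pi)^2}\Big)^M\le e^{72\ell\,2^{u-s}}\le e^{72\ell u/s}\le d^{\epsilon u/4}.$$
The middle step uses $2^u/u\le2^s/s$. Such pairs form an $O(N^{-u})$ fraction of all pairs. Hence $\mathbb EY^2/(\mathbb EY)^2\le1+O(d^{-\epsilon/12})$, and $Y\ge\mathbb EY/2$ w.h.p. Lemma E.1 completes the proof of Theorem 4.4. ∎

## F Extension to Long Noisy Hints

For growing $r$, noise changes the order of the threshold. The proof uses the standard method of thresholding a log-likelihood ratio, as in [SC17].

**Theorem F.1.** *Fix $p\in(0,1/2)$ and $\epsilon\in(0,1)$. Let $r\to\infty$ and $\Delta=(1-2p)\ln\frac{1-p}p$.*

*(a) If $n\ge(1+\epsilon)\frac{2^r}{\Delta}\ln\binom dr$, the update of Theorem 4.1(a) has error $O(1/d)$ w.h.p.*

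*(b) If $n\le(1-\epsilon)\frac{2^r}\Delta\ln\binom{d-k+r}r$ and the blocks are uniform, then $\Pr[\hat b=b]\to0$ for every estimator.*

The two logarithms are equal when $t=1$. Both are asymptotic to $r\ln(d/r)$ when $t\to\infty$, and both are $\Theta(d)$ when $t$ is bounded.

*Proof.* In (b), take $n$ as large as allowed. In both parts we then have $\lambda/\ln d\to\infty$. Fix a block $B=B_m$, drop the index $m$, and let $\Lambda_0=\prod_iK(E_{im}|0)$.

The quantity $\ln(\Lambda(B)/\Lambda_0)$ is a sum of $n$ independent bounded terms, each with mean $q\Delta$ and variance $O(q)$. For fixed $\delta>0$, Bernstein's inequality gives
$$\Pr\big[\,|\ln(\Lambda(B)/\Lambda_0)-\lambda\Delta|>\delta\lambda\Delta\,\big]\le e^{-\Omega(\lambda)}.\tag{12}$$

**Proof of (a).** Inequality (7) holds for every $r$. By a union bound over $m$, it suffices to show that
$$\sum_{A\ne B}\omega_A\Lambda(A)/\Lambda(B)\le e^{-\Omega(\lambda)}$$
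with probability $1-e^{-\Omega(\lambda)}$.

Both the number of sets $A$ and each weight $\omega_A$ are at most $(ed/r)^r$. Since $r\le(1-\kappa)d$, this is at most $e^{C\lambda}$ for a constant $C=C(\kappa,p)$. If $|A|=r-u$, then also $\omega_A\le r^{2u}$, because $[r]$ has at most $r^{2u}$ partitions into $r-u$ parts. Fix a large constant $s$ and split the sets into three classes.

*Class 1: $|A|<r-s$.* Here $\Pr[x_A\ne x_B]\ge2^sq$. By Fact B.2,
$$\mathbb E\sum_A\sqrt{\omega_A\Lambda(A)/\Lambda(B)}\le e^{(2C-h2^s)\lambda},$$
which is $e^{-\Omega(\lambda)}$ for large $s$.

*Class 2: $|A|\ge r-s$ and $|A\setminus B|<s$.* There are $d^{O(1)}$ such sets, each of weight $d^{O(1)}$. Since $B\not\subseteq A$, we have $\Pr[x_A\ne x_B]\ge q/2$. The same expectation is therefore at most $d^{O(1)}e^{-h\lambda/2}$. Markov's inequality and subadditivity of the square root handle Classes 1 and 2.

*Class 3: $|A|\ge r-s$ and $|A\setminus B|\ge s$.* These sets have total weight at most $\binom drd^{O(1)}$. With $\chi=\sum_yK(y|1)^2/K(y|0)-1$,
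$$\mathbb E[\Lambda(A)/\Lambda_0]=(1+\chi2^{-|A\cup B|})^n\le e^{\chi2^{-s}\lambda}.$$
Define $\delta$ by $1-4\delta=1/(1+\epsilon)$, and require $\chi2^{-s}\le\delta\Delta$. Then $\sum_A\omega_A\Lambda(A)/\Lambda_0$ has mean at most $e^{(1-3\delta+o(1))\lambda\Delta}$. By Markov's inequality, it is at most $e^{(1-2\delta)\lambda\Delta}$ with probability $1-e^{-\Omega(\lambda)}$. Comparison with (12) handles this class.

**Proof of (b).** Reveal $B_2,\dots,B_t$ to the estimator. Their hints then carry no information about $B_1$, which is uniform among $N=\binom{d-k+r}r$ sets. Recovering $b$ is now the same as recovering $B_1$.

Let $P_0$ be the law of the data in which the first hint is independent $\mathrm{Ber}(p)$ noise. The law for $B_1=A$ has density $\Lambda_1(A)/\Lambda_0$ with respect to $P_0$. By (12) with $\delta=\epsilon$,
$$\Pr[\widehat B_1=B_1]\le o(1)+\frac{e^{(1+\epsilon)\lambda\Delta}}N\sum_AP_0[\widehat B_1=A]\le o(1)+N^{-\epsilon^2}.\qquad∎$$

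## G The Squared Loss

*Proof of Proposition 4.3.* Let $\bar x^i$ be the average of the bits of $x^i$. Up to a constant in each column, $w^{(1)}_{jm}=(\eta/d)\,g_{jm}$, where
$$g_{jm}=\frac1n\sum_i(E_{im}-\bar x^i)\big(x^i_j-\tfrac12\big),\qquad\mathbb Eg_{jm}=\frac18\mathbb 1\{j\in B_m\}-\frac1{4d}.$$

**Proof of (a).** The summands lie in $[-1/2,1/2]$. By Hoeffding's inequality, w.h.p. every $g_{jm}$ is within $\sqrt{2\ln d/n}$ of its mean. Apply Lemma B.1 with $G=\ln(dn)$ and $\xi=8\ln(dn)\sqrt{2\ln d/n}=o(1)$.

**Proof of (b).** Suppose that the error tends to zero in probability. Its law does not depend on the blocks, so Theorem 4.4 forces $n\to\infty$.

The softmax mass outside $b$, averaged over columns, is at most $\min\{1,\mathrm{err}(W^{(1)})/\kappa\}$. Its expectation therefore vanishes, and by symmetry so does the expectation for column $1$. In that column, all coordinates outside $B_1$ are exchangeable, and at least a $\kappa$ fraction of them lie outside $b$. Hence the mass on $B_1$ tends to $1$ in probability.

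Since $|g_{j1}|\le1/2$, this mass is at most $2e^{\eta/d}/d$. So $\eta/d\ge\ln(d/4)$ for large $d$.

Write $B_1=\{j,j'\}$. Because $E_{i1}(x^i_j-x^i_{j'})=0$,
$$g_{j1}-g_{j'1}=-\frac1n\sum_i\bar x^i(x^i_j-x^i_{j'}).$$
The summands are independent, bounded and centered, with variance tending to $1/8$. By the central limit theorem, the difference exceeds $n^{-1/2}$ with probability bounded away from zero.

On that event, $n=O(\ln^2d)$ gives $w^{(1)}_{j1}-w^{(1)}_{j'1}\ge c_1$ for a constant $c_1>0$. Thus, with probability bounded away from zero,
$$\mathrm{err}(W^{(1)})\ge2\sigma_{j1}-1\ge\frac{2}{1+e^{-c_1}}-1-o(1).$$
The right side has a positive limit, which is a contradiction. ∎
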